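# FINDING ALL MAXIMAL COLLAPSIBLE SETS IN MINISUM MULTIFACILITY LOCATION IN POLYNOMIAL TIME

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study unconstrained minisum multifacility location problems with rational weights of either sign, whose distances are only known to satisfy given linear inequalities on triples of points. A set of facilities is collapsible if it can always be gathered at one point without raising the cost, while the other facilities and the known locations stay fixed. It is shown that all maximal collapsible sets can be found in polynomial time, without candidate sets, and that repeated contraction leads to an essentially unique reduced problem. For connected graphs with positive weights we also allow all new facilities to move. Then a largest reduction valid for all norms can be computed in polynomial time, whereas deciding validity for all finite metric spaces is NP-complete.

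**Key words.** facility location, coincidence conditions, dimension reduction, polynomial time algorithms, NP-completeness

**AMS subject classifications.** 68Q17, 90B85, 90C05, 90C35

Fliege [7, Theorems 3.3 and 3.4, § 4] gave a maximum flow test which certifies, for a symmetric weak metric, that a prescribed set of facilities may be moved to one of its members. The test is only sufficient, and the sets to be tested are supplied by a heuristic. In [7, § 5.2], choosing these sets is expected to be harder than testing them.

We replace the test by a necessary and sufficient condition for collapsibility and find all maximal sets satisfying it in polynomial time (Theorem 3.3). Weights of either sign are allowed, as are asymmetric and mixed distances described by linear three-point inequalities. The resulting reduction is at least as large as that of any sequence of flow tests, however the candidates are chosen (Theorem 3.5). For connected graphs with positive weights, § 4 treats coincidences that require moving other facilities too. These are tractable for norms (Theorem 4.3) and NP-complete for metrics (Theorem 4.4).

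## 1. Preliminaries

The indicator vector of a set $S$ is $\mathbf 1_S$, and $\mathbf 1_k:=\mathbf 1_{\{k\}}$. All input numbers are rational.

**1.1. Distance Costs.** A *distance system* on a set $X$ is a tuple $d=(d_1,\dots,d_m)$ of functions $d_j:X\times X\to\mathbb R$ with $d_j(x,x)=0$. An *axiom* is a condition
$$\sum_{j=1}^m\sum_{i,i'=1}^3\kappa_{jii'}\,d_j(z_i,z_{i'})\ge0\qquad\text{for all }z_1,z_2,z_3\in X .$$
A finite list of axioms is part of the input, and a system satisfying them is *admissible*. Axioms can express nonnegativity, symmetry, the triangle inequality, its reverse (the concave costs of [7]), and comparisons such as $d_1\le2d_2$. In the *metric case*, $m=1$ and the axioms are nonnegativity, symmetry, and the triangle inequality.

**1.2. The Problem.** Let $F$ be a set of $n$ nodes, partitioned into $A\neq\emptyset$ and $V$. Given known locations $x_a\in X$ $(a\in A)$, the problem $\mathcal P$ is to choose $x_v\in X$ $(v\in V)$ minimizing
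$$\Psi(x):=\sum_{j=1}^m\sum_{f,g\in F}\omega^j_{fg}\,d_j(x_f,x_g).$$
Our algorithms receive the weights and the axioms, but not $X$, $d$, or the known locations.

DEFINITION 1.1. *A nonempty set $W\subseteq F$ with $|W\cap A|\le1$ is* collapsible *if, for every set $X$, every admissible system on $X$, and every $x\in X^F$, there is an $\hat x\in X^F$ which is constant on $W$, agrees with $x$ on $A\cup(F\setminus W)$, and satisfies $\Psi(\hat x)\le\Psi(x)$.*

The *contraction* $\mathcal P/W$ arises by identifying the nodes of $W$ and adding the weights of parallel edges. The new node is $a$ if $W\cap A=\{a\}$, and is a variable node otherwise. If $W$ is collapsible, both problems have the same infimum, and optimal solutions of $\mathcal P/W$ yield optimal solutions of $\mathcal P$.

**1.3. Improving Maps.** The admissible systems on the set $F$ itself form a polyhedral cone $M=\{\delta\mid B\delta\ge0\}$, where $B$ has polynomial size. Define the linear form
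$$\psi(\delta):=\sum_{j,f,g}\omega^j_{fg}\delta_j(f,g).$$
For a map $\varphi$ into a set carrying a system $d$, put $(\varphi^*d)(f,g):=d(\varphi(f),\varphi(g))$. This operation preserves admissibility. We have $(\chi\circ\varphi)^*=\varphi^*\chi^*$ and $\Psi(x)=\psi(x^*d)$. A contraction with quotient map $\pi$ has the form $\psi\circ\pi^*$.

A linear map $T$ is *improving* if $TM\subseteq M$ and $\psi(T\delta)\le\psi(\delta)$ for all $\delta\in M$. Products, convex combinations, and limits of improving maps are improving. By Farkas' lemma, the second requirement is equivalent to
$$\psi-\psi\circ T=y^\top B\quad\text{for some }y\ge0. \tag{1.1}$$
This condition is linear in $(T,y)$.

## 2. Mixed Kernels

Let $\rho_{W,k}:F\to F$ send $W$ to $k$ and fix all other nodes. Put $R_{W,k}:=\rho_{W,k}^*$ and, for a probability vector $\lambda$ on $F$, put $R_{W,\lambda}:=\sum_k\lambda_kR_{W,k}$.

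Suppose $|W\cap A|\le1$. We call $\lambda$ a *mixed kernel* of $W$ if $\operatorname{supp}\lambda\subseteq W$, the map $R_{W,\lambda}$ is improving, and $\lambda=\mathbf 1_a$ in case $W\cap A=\{a\}$.

LEMMA 2.1. *A set $W$ is collapsible if and only if*

1. *$W$ has a mixed kernel, or*
2. *$\emptyset\ne W\subseteq V$ and, for some $k\notin W$, the vector $\mathbf 1_k$ is a mixed kernel of $W\cup\{k\}$.*

*Proof.* In either case the mixed kernel $\lambda$ satisfies $\sum_k\lambda_k\Psi(x\circ\rho_{W,k})\le\Psi(x)$. So $\hat x=x\circ\rho_{W,k}$ is as required for some $k\in\operatorname{supp}\lambda$.

Conversely, let $W$ be collapsible. Put $Y:=W\cap A$ if this set is nonempty, and $Y:=F$ otherwise. Apply Definition 1.1 with $X=F$ and $x$ the identity. It shows that the convex cone
$$\{(\psi(R_{W,k}\delta)-\psi(\delta))_{k\in Y}\mid\delta\in M\}$$
misses the open positive orthant. Separation gives a probability vector $\lambda$ on $Y$ for which $R_{W,\lambda}$ is improving. If $\alpha:=\lambda(W)=1$, we are in case 1.

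Otherwise $W\subseteq V$. Let $\mu$ be $\lambda$ conditioned on $F\setminus W$. For every $h\in F$,
$$R_{W,\lambda}R_{W,h}=\alpha R_{W,h}+(1-\alpha)R_{W,\mu}.$$
Since $R_{W,\lambda}$ is improving and $\alpha<1$, we obtain $\psi(R_{W,\mu}\delta)\le\psi(R_{W,h}\delta)$ for all $h\in F$ and $\delta\in M$. The left side is an average of terms on the right. Hence each $k\in\operatorname{supp}\mu$ satisfies
$$\psi(R_{W,k}\delta)=\min_h\psi(R_{W,h}\delta)\le\psi(\delta)\qquad(\delta\in M),$$
which is case 2. □

In the metric case we regard the weights as edge weights of an undirected graph, and write $\operatorname{cut}(W)$ for the total weight of the edges leaving $W$. Mixing is needed even if these weights are positive.

EXAMPLE 2.2. Let $q\ge3$, $V=\{v_1,\dots,v_q\}$, and $A=\{a_1,\dots,a_q\}$. Give each edge $v_iv_j$ $(i<j)$ the weight $2$ and each edge $v_ia_i$ the weight $q$. For $\lambda$ uniform on $V$, the triangle inequality gives
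$$\psi(R_{V,\lambda}\delta)=\sum_{k,i}\delta(v_k,a_i)\le2\sum_{k<i}\delta(v_k,v_i)+q\sum_i\delta(v_i,a_i)=\psi(\delta).$$
Thus all $q$ variables can be replaced by one.

However, no set $W$ with $|W|\ge2$ has a kernel of the form $\mathbf 1_k$. Placing $k$ at $1\in\mathbb R$ and all other nodes at $0$ shows that this would require $\operatorname{cut}(W)\le\operatorname{cut}(\{k\})$. Let $s:=|W\cap V|$. For $k\in V$ we have $W\subseteq V$ and
$$\operatorname{cut}(W)-\operatorname{cut}(\{k\})=(s-1)(3q-2s-2)>0.$$
For $k\in A$ we have $\operatorname{cut}(W)\ge q(s-1)+2s(q-s)>q=\operatorname{cut}(\{k\})$.

**2.1. Former Results: Trees, Flows, and Isolating Cuts.** Attraction trees [12] and their extension to negative weights [6] are compared with the flow test in [7]. Once its kernel has been identified to one node $k$, a successful flow test proves that $R_{W,k}$ is improving in the metric case. It is therefore covered by Lemma 2.1. In Example 2.2 it fails for every candidate set and every kernel.

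For multiterminal cuts with positive weights, sets that can be moved to a single node are found without candidates by largest minimum isolating cuts. This is due to Dahlhaus et al. [4] for terminals and to Henzinger, Noe, and Schulz [10, Lemma 5] for other nodes. The latter authors also merge nodes with equal weighted neighbourhoods [10, Lemma 4]. None of these rules applies to Example 2.2. Subgraph criteria for signed multicut and max-cut problems are given in [11], again with heuristically chosen candidates.

## 3. Arbitrary Weights

We now search for $W$ and $\lambda$ simultaneously. We relax the choice of $W$, and then show that iterating a suitable solution of the relaxation gives an exact solution.

**3.1. Local Moves.** Let $\emptyset\ne K\subseteq F$. Introduce variables $p(k,I,J)\ge0$ for $k\in K$, $I\subseteq F$ with $|I|\le3$, and $J\subseteq I\cap V$. One may read $p(k,I,J)$ as the probability that the target is $k$ and that, among the nodes of $I$, exactly those in $J$ are sent there. We require
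$$\sum_{k\in K}p(k,\emptyset,\emptyset)=1,\qquad p(k,I',J')=\sum_{J:\,J\cap I'=J'}p(k,I,J)\quad(I'\subseteq I). \tag{3.1}$$
These local distributions need not come from a distribution on subsets of $V$. Define
$$(T_p\delta)(f,g):=\sum_{k,J}p(k,\{f,g\},J)\;\delta\big(\rho_{J,k}(f),\rho_{J,k}(g)\big). \tag{3.2}$$
If $|I|\le3$, then by (3.1) the system $T_p\delta$ agrees on $I\times I$ with $\sum_{k,J}p(k,I,J)R_{J,k}\delta$. Each axiom involves at most three points, so $T_pM\subseteq M$.

Let $\mathcal L(K)$ be the set of those $p$ for which $T_p$ is improving. It is described by the linear system (3.1), (1.1), which has polynomial size. It is nonempty, since we may put all mass on $J=\emptyset$.

Let $D(K)$ be the directed graph on $F$ which has an arc $v\to k$, for $k\in K$ and $v\in V\setminus\{k\}$, if $p(k,\{v\},\{v\})>0$ for some $p\in\mathcal L(K)$. The presence of an arc is decided by one linear program.

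**3.2. An Efficient Detection Algorithm.** Fix $r\in F$ and start with $K:=F$.

1. Compute the set $W$ of nodes from which $r$ can be reached in $D(K)$, including $r$.
2. If $K\subseteq W$, return $W_r:=W$. Otherwise replace $K$ by $K\cap W$ and repeat.

The node $r$ stays in $K$, and there are at most $n$ rounds.

LEMMA 3.1. *The set $W_r$ has a mixed kernel.*

*Proof.* Consider the final $K$. Every arc of $D(K)$ has its head in $K\subseteq W_r$, and hence also its tail in $W_r$. Nodes of $A$ have no outgoing arcs, so $W_r\cap A\subseteq\{r\}$.

By averaging, choose one $p\in\mathcal L(K)$ with $p(k,\{v\},\{v\})>0$ for all arcs $v\to k$. Formula (3.2) makes $T_p$ the transition operator of a Markov chain on $F\times F$. By (3.1), each coordinate is itself a Markov chain on $F$, with the same transition matrix for both coordinates. Its transitions between distinct nodes are exactly the arcs of $D(K)$.

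This coordinate chain fixes each node outside $W_r$ and never leaves $W_r$. Since all of $W_r$ leads to $r$, it has a unique stationary distribution $\lambda$ on $W_r$. If $r\in A$, then $\lambda=\mathbf 1_r$.

We claim that two coordinates started in $W_r$ almost surely meet. If $f\to k$ is an arc, the pair $(f,g)$ moves with positive probability to $(k,g)$ or to $(k,k)$. Following a path from $f$ to $r$, it therefore reaches the diagonal or $(r,g)$ with positive probability. In the latter case, following a path from $g$ to $r$ leads to the diagonal with positive probability. The set $W_r\times W_r$ is finite and closed, and the diagonal is never left. This proves the claim.

The limit
$$T^\infty:=\lim_{N\to\infty}\frac1N\sum_{t=1}^NT_p^t$$
exists, as it does for every stochastic matrix, and is improving. By the above,
$$(T^\infty\delta)(f,g)=\begin{cases}0,&f,g\in W_r,\\ \sum_k\lambda_k\delta(k,g),&f\in W_r,\ g\notin W_r,\\ \sum_k\lambda_k\delta(f,k),&f\notin W_r,\ g\in W_r,\\ \delta(f,g),&f,g\notin W_r.\end{cases}$$
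Thus $T^\infty=R_{W_r,\lambda}$. □

LEMMA 3.2. *Let $U$ have a mixed kernel $\mu$ with $\mu_r>0$. Then $U\subseteq W_r$. If, in addition, $U'$ has a mixed kernel $\mu'$ whose support meets $U$, then $U'\subseteq W_r$.*

*Proof.* For the first assertion take $U'=U$ and $\mu'=\mu$ in what follows. Suppose that both supports lie in the current $K$, as they do initially. Set $p(k,I,J):=\mu_k$ if $J=I\cap U\cap V$, and $p(k,I,J):=0$ otherwise. Then (3.1) holds and $T_p=R_{U,\mu}$, so $p\in\mathcal L(K)$.

Hence $D(K)$ contains the arc $v\to k$ for all distinct $v\in U$ and $k\in\operatorname{supp}\mu$. (Such a $v$ lies in $V$ by the definition of a mixed kernel.) The same holds for $U'$ and $\mu'$. So every node of $U\cup U'$ reaches $r$, and both supports survive the round. Induction completes the proof. □

We can now state the main result.

THEOREM 3.3. *For rational weights of arbitrary sign and any list of axioms as in § 1.1, the following can be done in time polynomial in the input length.*

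1. *Decide whether a given set is collapsible.*
2. *List all inclusion-maximal collapsible sets. They are the maximal members of $\{W_r\mid r\in F\}$, so there are at most $n$ of them.*

*Proof.* By (1.1), the conditions of Lemma 2.1 amount to at most $n$ linear feasibility problems of polynomial size. This proves the first part.

Each $W_r$ is collapsible by Lemmas 3.1 and 2.1. Each collapsible set lies in a set with a mixed kernel by Lemma 2.1, and hence in some $W_r$ by Lemma 3.2. Computing all $W_r$ takes polynomially many linear programs of polynomial size. □

**3.3. The Order of Contractions.** A contraction may create new collapsible sets, and different collapsible sets may compete for the same nodes. We show that the choices made do not matter.

Call two problems *isomorphic* if some bijection of their node sets fixes $A$ pointwise and makes their forms $\psi$ agree on all admissible systems. A *kernel step* is the contraction of a set with a mixed kernel and at least two elements. We will use the following observation.

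(∗) If $W$ has a mixed kernel $\lambda$ and $\emptyset\ne U\subseteq W$, then the image of $W$ has a mixed kernel in $\mathcal P/U$.

Indeed, the quotient map $\pi$ satisfies $\pi\circ\rho_{W,k}=\rho_{\pi(W),\pi(k)}\circ\pi$, so the image of $\lambda$ will do.

LEMMA 3.4. *If $W^1$ and $W^2$ have mixed kernels, then $\mathcal P/W^1$ and $\mathcal P/W^2$ can be made isomorphic by at most one kernel step each.*

*Proof.* Let $\lambda^1,\lambda^2$ be the kernels. If the support of one of them meets the other set, Lemma 3.2 gives $W^1\cup W^2\subseteq W_r$ for some $r$. By Lemma 3.1 and (∗), both problems reduce to $\mathcal P/W_r$.

Otherwise $\operatorname{supp}\lambda^1\subseteq W^1\setminus W^2$ and $\operatorname{supp}\lambda^2\subseteq W^2\setminus W^1$. In particular, $W^1\cap W^2\subseteq V$. Put $T_i:=R_{W^i,\lambda^i}$. Then $T_1T_2$ is the expectation of $\varphi^*$, where $\varphi$ sends $W^1$ to $k_1$ and $W^2\setminus W^1$ to $k_2$, and the $k_i$ are drawn independently from the $\lambda^i$. The same description applies to $T_1T_2T_1$. Hence
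$$\psi(T_1T_2\delta)=\psi(T_1T_2T_1\delta)\le\psi(T_2T_1\delta)\qquad(\delta\in M). \tag{3.3}$$
By symmetry, equality holds.

If $\pi$ contracts $W^1$, the description of $T_1T_2$ gives $T_1T_2\pi^*=\pi^*R_{W^2\setminus W^1,\lambda^2}$. So $\lambda^2$ is a mixed kernel of $W^2\setminus W^1$ in $\mathcal P/W^1$. Likewise, $\lambda^1$ is a mixed kernel of $W^1\setminus W^2$ in $\mathcal P/W^2$.

Contract these sets. We obtain two problems on a common node set, with contracted nodes $w_1,w_2$. Their quotient maps $\pi_1,\pi_2$ differ only in that $\pi_i$ sends $W^1\cap W^2$ to $w_i$. We have $T_1T_2\pi_1^*=\pi_1^*$ and $T_2T_1\pi_1^*=\pi_2^*$. Equality in (3.3) shows that $\psi\circ\pi_1^*$ and $\psi\circ\pi_2^*$ agree on admissible systems. □

THEOREM 3.5. *In the setting of Theorem 3.3, contract collapsible sets in any order until only singletons are collapsible. The final problem is unique up to isomorphism and can be computed in polynomial time. No sequence of contractions of collapsible sets leaves fewer variables.*

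*Proof.* Newman's lemma [15] states that a terminating reduction relation has unique final forms if any two one-step reducts of an object have a common reduct. By Lemma 3.4, it applies to kernel steps on isomorphism classes.

A contraction in case 2 of Lemma 2.1 does not change the final form: by (∗), both $\mathcal P$ and $\mathcal P/W$ reduce to $\mathcal P/(W\cup\{k\})$ by a kernel step. Lemma 2.1 also shows that a problem admits no kernel step exactly if only singletons are collapsible. This proves uniqueness.

Every sequence of contractions can be continued to the final problem, which proves minimality. At most $n$ applications of Theorem 3.3 suffice, and all weights that occur are sums of input weights. □

**3.4. Former Results.** Lemma 3.4 extends the observations on nested and competing flows in [7, Remarks 3.6 and 3.7]. Detecting attraction trees is NP-complete [14]. This does not conflict with Theorem 3.3, which does not produce a tree.

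Several of our tools come from other areas. Improving maps and their computation by linear programming are due to Shekhovtsov [17], and iterative pruning appears in [20]. Those works concern a given finite label set and maximize over a relaxed sufficient condition. The moves $\rho_{J,k}$ are analogous to expansion moves [1], and (3.1) is a Sherali–Adams system [18]. Markov chains on distributions of maps are used in [21]. Separation arguments and uniqueness of cores for valued structures can be found in [2]. What is added here is that pruning by reachability makes the relaxation exact.

## 4. Positive Weights

Definition 1.1 keeps the facilities outside $W$ in place, as the conditions of [7] do. We now drop this restriction.

Throughout this section, $G=(F,E)$ is a connected simple undirected graph with weights $\omega_e>0$, and $\Psi(x)=\sum_{fg\in E}\omega_{fg}d(x_f,x_g)$. Let $\Pi$ be a partition of $F$ with at most one node of $A$ in each class.

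We call $\Pi$ *valid for norms* if, for every finite-dimensional real normed space and all known locations, some optimal solution is constant on every class. We define *valid for metrics* in the same way, using all finite metric spaces. Optimal solutions exist in both settings, and refinements of valid partitions are valid. Contracting the classes gives a graph $G/\Pi$ with $|\Pi|-|A|$ variable nodes.

**4.1. Norms.** Orient the edges arbitrarily and let $\nabla$ be the incidence matrix, so that $(\nabla x)_{fg}=x_f-x_g$. Let $\mathcal Q_0$ be the set of matrices $P\in\mathbb R^{F\times F}$ with row sums $1$ and rows $P_a=\mathbf 1_a^\top$ for $a\in A$. For $\Theta\in\mathbb R^{E\times E}$ put $u(\Theta)_h:=\sum_e\omega_e|\Theta_{eh}|$. A *certificate* is a pair $(P,\Theta)$ with
$$P\in\mathcal Q_0,\qquad\nabla P=\Theta\nabla,\qquad u(\Theta)\le\omega. \tag{4.1}$$
With auxiliary variables for the absolute values, this is a linear system. In any normed space, $Px$ has the same known locations as $x$, and
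$$\Psi(Px)\le\sum_hu(\Theta)_h\|(\nabla x)_h\|\le\Psi(x). \tag{4.2}$$

To show that certificates detect every valid partition, we use a family of test spaces. For $\ell\in\mathbb R^E$, $\ell\ge0$, and a row vector $\xi\in\mathbb R^F$ with sum zero, define
$$\|\xi\|_\ell:=\min\Big\{\sum_h\ell_h|\tau_h|\ \Big|\ \tau\nabla=\xi\Big\}.$$
This is a seminorm, and a norm if $\ell>0$ componentwise. Let $X_\ell$ be the quotient by its null space.

Fix $a_0\in A$. Each $P\in\mathcal Q_0$ defines locations $x^P_f:=P_f-\mathbf 1_{a_0}^\top$ in $X_\ell$. All these families have the same known locations, and every family with those known locations arises in this way. Their costs satisfy
$$\Psi_\ell(P):=\Psi(x^P)=\min\{\ell^\top u(\Theta)\mid\nabla P=\Theta\nabla\},\qquad\Psi_\ell(\mathrm{Id})\le\ell^\top\omega. \tag{4.3}$$

LEMMA 4.1. *Let $\mathcal Q\subseteq\mathcal Q_0$ be an affine subspace. If for each $\ell>0$ some $P\in\mathcal Q$ satisfies $\Psi_\ell(P)\le\Psi_\ell(\mathrm{Id})$, then there is a certificate with $P\in\mathcal Q$.*

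*Proof.* The set
$$\mathcal U(\mathcal Q):=\{u\mid u\ge u(\Theta)\text{ and }\nabla P=\Theta\nabla\text{ for some }P\in\mathcal Q\text{ and some }\Theta\}$$
is a nonempty, upward closed polyhedron in the nonnegative orthant. If it does not contain $\omega$, separation gives an $\ell\ge0$ with $\ell^\top\omega<\inf_{u\in\mathcal U(\mathcal Q)}\ell^\top u$. Increasing $\ell$ cannot decrease the right side, so after a small increase we may assume $\ell>0$. By (4.3), this contradicts the hypothesis. □

Apply the lemma to the matrices whose rows are equal on each class of $\Pi$. Together with (4.2), it gives the following characterization.

(∗∗) $\Pi$ is valid for norms if and only if some certificate has $P_f=P_g$ whenever $f,g$ lie in one class.

The next lemma will show that merging classes greedily is optimal.

LEMMA 4.2. *If only the partition into singletons is valid for norms, then $P=\mathrm{Id}$ in every certificate.*

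*Proof.* The last condition in (4.1) says that $\Theta$ is nonexpansive for the norm $\sum_e\omega_e|y_e|$. So certificates are closed under products. They form a convex set, which is compact because $\Theta$ determines $P$. The Cesàro means of the powers of $(P,\Theta)$ therefore converge to a certificate $(P^\infty,\Theta^\infty)$ of idempotent matrices with $PP^\infty=P^\infty$. It suffices to show $P^\infty=\mathrm{Id}$, so assume that $P$ and $\Theta$ are idempotent.

By (∗∗), the rows of $P$ are pairwise distinct. Hence $\Theta$ has no zero row. Let $Z:=\{z\mid P_z=\mathbf 1_z^\top\}\supseteq A$ and fix $z\in Z$. As $G$ is connected, it suffices to show that all neighbours of $z$ lie in $Z$.

*Step 1: $\{z\}$ is the only minimizer of $\operatorname{cut}(W)$ subject to $W\cap Z=\{z\}$.* Let $W$ be a minimizer. By the max-flow min-cut theorem, some flow from $z$ to $F\setminus W$ with capacities $\omega$ saturates all edges leaving $W$. Decompose it into paths, each ending with such an edge. The triangle inequality along these paths shows that moving $W$ to $x_z$ never raises $\Psi$. This is the flow test of [7]. Merging $W$ is thus valid, so $W=\{z\}$.

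*Step 2: $P\mathbf 1_z=\mathbf 1_z$.* The vector $x:=P\mathbf 1_z\in\mathbb R^F$ agrees with $\mathbf 1_z$ on $Z$. By (4.2) on the real line,
$$\int_{\mathbb R}\operatorname{cut}(\{f\mid x_f>\theta\})\,d\theta=\Psi(x)\le\operatorname{cut}(\{z\}).$$
By Step 1, the level set is $\{z\}$ for almost all $\theta\in(0,1)$, and this interval uses up the bound. For almost all $\theta<0$, the level set contains $z$ and has cut weight zero, so it is $F$. Hence $x=\mathbf 1_z$.

*Step 3: the edges at $z$.* Let $S$ be the set of these edges. Orient them away from $z$, which only conjugates $\Theta$ by a diagonal sign matrix. Then $\nabla\mathbf 1_z=\mathbf 1_S$, and Step 2 gives $\Theta\mathbf 1_S=\mathbf 1_S$. Therefore
$$\sum_{e\in S}\omega_e=\sum_{e,h\in S}\omega_e\Theta_{eh}\le\sum_{h\in S}u(\Theta)_h\le\sum_{h\in S}\omega_h.$$
Equality holds throughout. With respect to $S$ and $E\setminus S$, we thus have
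$$\Theta=\begin{pmatrix}\alpha&\beta\\0&\gamma\end{pmatrix},$$
where $\alpha$ is stochastic and has the positive stationary vector $(\omega_e)_{e\in S}$. Both $\alpha$ and $\gamma$ are idempotent.

Since $\gamma$ has no zero row, its range contains a vector $y$ without zero entries. From $\gamma y=y$ and (4.1) we get
$$\sum_{h\notin S}\omega_h|y_h|\le\sum_{h\notin S}\Big(\omega_h-\sum_{e\in S}\omega_e|\beta_{eh}|\Big)|y_h|,$$
so $\beta=0$. Row $zv$ of $\Theta\nabla$ is $P_z-P_v$, and consequently the rows of $\alpha$ are pairwise distinct.

All states of $\alpha$ are recurrent, since it has a positive stationary vector. By idempotence, each row is the stationary distribution of its communicating class. The classes are therefore singletons, and $\alpha=\mathrm{Id}$. Thus $P_z-P_v=\mathbf 1_z^\top-\mathbf 1_v^\top$ for every neighbour $v$ of $z$, which means $v\in Z$. □

THEOREM 4.3. *For a connected graph with positive rational weights, the following can be done in polynomial time.*

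1. *Decide whether a given partition is valid for norms.*
2. *Find a partition valid for norms with the least possible number of classes.*
3. *Find all pairs of nodes that coincide in every optimal solution, for all finite-dimensional normed spaces and all known locations.*

*Proof.* Part 1 follows from (∗∗).

For part 2, start with singletons and merge two classes as long as validity can be preserved. Let $\Pi$ be the result. It has no valid proper coarsening, and $G/\Pi$ has the same optimal values as $G$. So Lemma 4.2 applies to $G/\Pi$.

Let $\Pi'$ be any valid partition, and take matrices $P,P'$ for $\Pi,\Pi'$ from (∗∗). Write $P=C\bar P$, where $C\in\{0,1\}^{F\times\Pi}$ is the class indicator matrix. The matrix $Q:=\bar PP'C$ belongs to the set $\mathcal Q_0$ of $G/\Pi$. For every family $y$ of locations for $G/\Pi$ in a normed space, (4.2) gives
$$\Psi(CQy)=\Psi(PP'Cy)\le\Psi(Cy).$$
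By Lemma 4.1 for $G/\Pi$ and $\mathcal Q=\{Q\}$, the matrix $Q$ is part of a certificate. Hence $Q=\mathrm{Id}$, and $|\Pi|\le\operatorname{rank}P'\le|\Pi'|$.

For part 3, let $E_0$ be the set of edges $h$ with $u(\Theta)_h<\omega_h$ in some certificate. It is found by $|E|$ linear programs. By (4.2), every optimal solution is constant on the components of $(F,E_0)$.

Conversely, for $h\notin E_0$ we have $\max\{\omega_h-u_h\mid u\in\mathcal U(\mathcal Q_0),\ u\le\omega\}=0$. Linear programming duality gives a $\mu\ge0$ with $(\mathbf 1_h+\mu)^\top(\omega-u)\le0$ on $\mathcal U(\mathcal Q_0)$. Summing over $h\notin E_0$, we obtain an $\ell\ge0$, positive outside $E_0$, with $\ell^\top\omega\le\ell^\top u$ on $\mathcal U(\mathcal Q_0)$. By (4.3), the family $x^{\mathrm{Id}}$ is optimal in $X_\ell$.

If $f,g$ lie in different components of $(F,E_0)$, every $\tau$ with $\tau\nabla=\mathbf 1_f^\top-\mathbf 1_g^\top$ is nonzero on an edge outside $E_0$. Hence $x^{\mathrm{Id}}_f\ne x^{\mathrm{Id}}_g$. The required pairs are thus exactly those within a component. □

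**4.2. Metrics.** Let $H$ be a connected graph on $\{1,\dots,q\}$, $q\ge2$, and let $N\ge0$ be an integer. Put $L_1:=4N+1$ and $L_2:=4qL_1+2N$. We construct $G$ as follows.

- For each $i$, take three variable nodes $V_i:=\{i\}\times\{1,2,3\}$ and a set $A_i$ of three known nodes. Join each node of $V_i$ to each node of $A_i$ with weight $L_2$.
- For each edge $ij$ of $H$ and all $c\ne c'$, join $(i,c)$ to $(j,c')$ with weight $L_1$.
- For $s=1,\dots,N$, take a variable node $z_s$ and a known node $b_s$. Join $z_s$ to $b_s$ and to the three nodes of $V_1$ with weight $1$.

*First suppose that $H$ has a proper 3-colouring $\chi$.* Let $x$ be any family in a metric space, and let $\sigma$ be a uniformly random permutation of the colours. Move each $V_i$ to $x_{(i,\sigma\chi(i))}$, and move all $z_s$ to the new location of $V_1$.

For an edge $ij$ of $H$, the pair $(\sigma\chi(i),\sigma\chi(j))$ is uniform on the six pairs of distinct colours. So the expected cost of the edges from the first two items is unchanged. The edges at $z_s$ have expected cost $\frac13\sum_cd(x_{(1,c)},x_{b_s})$, which is at most their old cost by the triangle inequality. Therefore the partition with classes $V_1\cup\{z_1,\dots,z_N\},V_2,\dots,V_q$ and the singletons of $A$ is valid for metrics.

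*Now suppose that $H$ is not 3-colourable.* Take $X=F$, with distance $1$ between adjacent nodes and $2$ between other distinct nodes. This is a metric. Put $x_a:=a$ for $a\in A$, and let $x$ be optimal. We show that $x$ is injective.

The three edges from $v\in V_i$ to $A_i$ cost $3L_2$ if $x_v\in V_i$, and at least $4L_2$ otherwise. The other edges at $v$ always cost less than $L_2$ in total. Hence $x_{(i,c)}=(i,\varphi_i(c))$ for certain maps $\varphi_i$.

Each edge from the second item now has length $1$ or $2$. Under the identity placement all edges have length $1$, and those from the third item cost $4N<L_1$. By optimality, each edge from the second item has length $1$ under $x$. In other words,
$$\varphi_i(c)\ne\varphi_j(c')\qquad\text{for all edges }ij\text{ of }H\text{ and all }c\ne c'. \tag{4.4}$$

If no $\varphi_i$ were a permutation, we could colour each $i$ by the value which $\varphi_i$ takes at least twice. By (4.4), this colouring would be proper. So some $\varphi_i$ is a permutation. Then (4.4) forces $\varphi_j=\varphi_i$ for all neighbours $j$ of $i$, and by connectivity $x$ permutes every $V_i$.

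Finally, the four edges at $z_s$ cost $4$ if $x_{z_s}=z_s$, and at least $5$ otherwise. Thus $x$ is injective, and only the partition into singletons is valid for metrics.

THEOREM 4.4. *For connected graphs with positive integer weights, deciding whether a partition is valid for metrics is NP-complete. This remains true for partitions that merge just two variable nodes. Moreover, for each fixed $0<\varepsilon<1$, it is NP-hard to distinguish instances in which a valid partition leaves at most $|V|^\varepsilon$ variables from instances in which only the partition into singletons is valid.*

*Proof.* Deciding 3-colourability is NP-complete [8], also for connected graphs. In the construction above, merging $(1,1)$ and $(1,2)$ is valid exactly if $H$ is 3-colourable. The choice $N=q^{\lceil1/\varepsilon\rceil}$ gives the last assertion.

For membership in NP, consider the maps $\varphi:F\to F$ that fix $A$ and are constant on the classes of $\Pi$. If a convex combination of the $\varphi^*$ is improving in the metric case, then $\Pi$ is valid.

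Conversely, let $\Pi$ be valid and $\delta\in M$. Apply validity to $(F,\delta)$, with points at distance zero identified. This gives such a map $\varphi$ with $\psi(\varphi^*\delta)\le\psi(\delta)$. Separation as in Lemma 2.1 now yields an improving convex combination. By Carathéodory's theorem for the forms $\psi\circ\varphi^*$, at most $n^2+1$ maps are needed. Given these maps, the existence of the coefficients is checked by (1.1). □

EXAMPLE 4.5. Take $H=K_4$ and $N=0$. No coincidence is valid for metrics, so only singletons are collapsible in the metric case. In a normed space, however, moving every $V_i$ to its centroid does not raise $\Psi$. This follows from convexity, since the difference of two centroids is $\frac16\sum_{c\ne c'}(x_{(i,c)}-x_{(j,c')})$. Theorem 4.3 therefore reduces the twelve variable nodes to at most four.

**4.3. Former Results.** Coincidence conditions for the $\ell_1$-norm are given in [3]. The exact optimality conditions of [16] refer to given distances and locations, whereas Theorem 4.3 uses only the weights.

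The spaces $X_\ell$ are the classical transportation cost spaces, see [19]. Minimax arguments like that of Lemma 4.1 are used for vertex sparsifiers [13]. Step 3 of Lemma 4.2 is modelled on the structure of contractive projections in $L_1$ [5]. The argument following (4.4) is that of Greenwell and Lovász [9] for colourings of $H\times K_3$. Related hardness results for cores with unrestricted cost functions appear in [2, 21].

## 5. Conclusions

If the remaining facilities stay fixed, the maximal collapses implied by the weights and by three-point axioms can all be found in polynomial time, and the order of contraction is irrelevant. For connected graphs with positive weights, the restriction on the remaining facilities can be removed for norms. For general metrics it cannot be removed unless $\mathrm P=\mathrm{NP}$.

The results do not cover locational constraints or coincidences that depend on particular known locations. The linear programs are much larger than a maximum flow problem, and no numerical experiments have been made. By Theorem 3.5, the cheaper flow tests can be applied first without reducing the number of variables finally eliminated.

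## REFERENCES

[1] Y. Boykov, O. Veksler, and R. Zabih, *Fast approximate energy minimization via graph cuts*, IEEE Transactions on Pattern Analysis and Machine Intelligence, 23 (2001), pp. 1222–1239.

[2] C. Carbonnel, M. Romero, and S. Živný, *The complexity of general-valued CSPs seen from the other side*, arXiv:1710.03148.

[3] R. Cominetti and C. Michelot, *Sufficient conditions for coincidence in $\ell_1$-minisum multifacility location problems*, Operations Research Letters, 20 (1997), pp. 179–185.

[4] E. Dahlhaus, D. S. Johnson, C. H. Papadimitriou, P. D. Seymour, and M. Yannakakis, *The complexity of multiterminal cuts*, SIAM Journal on Computing, 23 (1994), pp. 864–894.

[5] R. G. Douglas, *Contractive projections on an $L_1$ space*, Pacific Journal of Mathematics, 15 (1965), pp. 443–462.

[6] J. Fliege, *Coincidence conditions in multifacility location problems with positive and negative weights*, European Journal of Operational Research, 104 (1998), pp. 310–320.

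[7] J. Fliege, *Special cases and efficient algorithms for multithreaded dimension reduction in location theory*, manuscript, Fachbereich Mathematik, Universität Dortmund.

[8] M. R. Garey, D. S. Johnson, and L. Stockmeyer, *Some simplified NP-complete graph problems*, Theoretical Computer Science, 1 (1976), pp. 237–267.

[9] D. Greenwell and L. Lovász, *Applications of product colouring*, Acta Mathematica Academiae Scientiarum Hungaricae, 25 (1974), pp. 335–340.

[10] M. Henzinger, A. Noe, and C. Schulz, *Faster parallel multiterminal cuts*, arXiv:2004.11666.

[11] J.-H. Lange, B. Andres, and P. Swoboda, *Combinatorial persistency criteria for multicut and max-cut*, arXiv:1812.01426.

[12] O. Lefebvre, C. Michelot, and F. Plastria, *Sufficient conditions for coincidence in minisum multifacility location problems with a general metric*, Operations Research, 39 (1991), pp. 437–442.

[13] K. Makarychev and Y. Makarychev, *Metric extension operators, vertex sparsifiers and Lipschitz extendability*, arXiv:1006.4607.

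[14] C. Michelot and F. Plastria, *Attraction tree detection is NP-complete*, Rapport du CERMSEM 9107, Université de Paris I.

[15] M. H. A. Newman, *On theories with a combinatorial definition of "equivalence"*, Annals of Mathematics, 43 (1942), pp. 223–243.

[16] F. Plastria, *When facilities coincide: exact optimality conditions in multifacility location*, Journal of Mathematical Analysis and Applications, 169 (1992), pp. 476–498.

[17] A. Shekhovtsov, *Maximum persistency in energy minimization*, arXiv:1404.3653.

[18] H. D. Sherali and W. P. Adams, *A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems*, SIAM Journal on Discrete Mathematics, 3 (1990), pp. 411–430.

[19] G. Skandalis and A. Valette, *On the transportation cost norm on finite metric graphs*, arXiv:2601.16859.

[20] P. Swoboda, A. Shekhovtsov, J. H. Kappes, C. Schnörr, and B. Savchynskyy, *Partial optimality by pruning for MAP-inference with general graphical models*, arXiv:1410.6641.

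[21] J. Thapper and S. Živný, *The complexity of finite-valued CSPs*, arXiv:1210.2987.
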